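# The price of sequential targeting in segregated resource allocation networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Pinch-based methods solve a segregated targeting problem one zone at a time. It is known that every order of the zones may miss the cost optimum. In this paper, the largest possible loss is determined exactly. It is assumed that each resource meets the quality limits of its own zone, and that all resources are purer than the qualities at which the zones compete for internal sources. For any number of zones, the best sequence then costs at most $(1+\sqrt\kappa)/2$ times the optimum, where $\kappa$ is a cross-ratio of four qualities. This factor is attained with two zones. The guarantee is always met by ranking the zones by prioritised cost at a suitable trial quality, which may have to differ from every source quality. One ranking, fixed in advance, achieves the factor $\sqrt\kappa$, and $n$ explicit rankings approach the sharp factor as $n$ grows. In contrast, deciding whether some sequence is exactly optimal is NP-complete.

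**Keywords** Pinch analysis · Segregated targeting · Prioritised cost · Targeting sequence · Worst-case analysis

## List of symbols

| Symbol | Meaning |
|---|---|
| $F_i,\ q_i$ | Flow and quality of internal source $i$ |
| $F_{jk},\ d_{jk}$ | Flow and quality limit of demand $j$ of zone $k$ |
| $K$ | Number of zones |
| $R_k,\ r_k,\ c_k$ | Flow, quality and unit cost of the resource of zone $k$ |
| $S,\ D_k$ | Load curves of the sources and of the demands of zone $k$ |
| $r_\pm,\ q_\pm$ | Bounds on the resource qualities and on the contested qualities |
| $\kappa$ | Cross-ratio of these four bounds |
| $p,\ t$ | Quality and normalised quality |
| $\sigma(t),\ C(t)$ | Prioritised cost sequence at $t$ and its cost |
| $C^*$ | Minimum cost |
| $(x)_+$ | $\max(x,0)$ |

## Introduction

In a segregated resource allocation network, several zones draw on one pool of internal sources, and each zone covers its deficit with an external resource of its own. Such networks were introduced by Lee et al. (2009) for carbon-constrained energy planning. They are usually targeted in sequence: the first zone minimises its resource, hands the surplus to the second, and so on. A sequence is also a simple rule for sharing the pool among separate owners, because each zone needs to know only the surplus that reaches it.

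Bandyopadhyay et al. (2010) proved that a suitable sequence minimises the total resource flow. Chandrayan and Bandyopadhyay (2014) turned to cost. They ranked the zones by the prioritised cost $c_k/(p-r_k)$ of Shenoy and Bandyopadhyay (2007), where $p$ is the pinch quality of the last zone and is found by iteration. In their third example, the iteration cycles and neither order of the two zones is optimal. The better order loses about 0.2 %. Later work has added dedicated sources (Jain and Bandyopadhyay 2017, 2018), several objectives (Jain and Bandyopadhyay 2019) and fixed costs (Aviso et al. 2019). It does not appear to have been asked how large the loss can be, or whether it accumulates from zone to zone. Since the optimum itself can be found by linear programming, this is a question about the cost of the sequential rule.

Related ideas exist outside process integration. A greedy order is exactly optimal over a polymatroid (Edmonds 1970). For a class of weighted integer covering problems, Peis et al. (2017) gave greedy guarantees that are linear in a ratio of matrix coefficients. The best surplus that a zone can leave is a one-sided analogue of the remainder left by the shadow measure of Beiglböck and Juillet (2016). Its description by a convex minorant follows Beiglböck et al. (2020). Tracking a greedy solution through successive exchanges as a parameter varies is a technique of parametric matroid optimisation (Eppstein 1998).

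In this paper, it is proved under assumptions (A1) and (A2) below that the worst loss does not grow with the number of zones. The worst ratio of the best sequence to the optimum is exactly $(1+\sqrt\kappa)/2$. Moreover, the prioritised cost sequences, of which there are at most $K(K-1)/2+1$, have the same worst case as all $K!$ sequences together.

## Problem statement and mathematical formulation

The data are as follows. A lower quality index means a purer stream.

- There is a finite, non-empty set of internal sources. Source $i$ has flow $F_i>0$ and quality $q_i$. Unused flow is discharged at no cost.
- There are $K$ zones, each with finitely many demands. Demand $j$ of zone $k$ needs flow $F_{jk}>0$ at a quality of at most $d_{jk}$.
- Zone $k$ alone may buy an unlimited resource of quality $r_k$ at unit cost $c_k>0$.

Let $f_{ijk}\ge0$ and $g_{jk}\ge0$ be the source and resource flows sent to a demand. They must satisfy

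$$\sum_{j,k}f_{ijk}\le F_i,\qquad \sum_i f_{ijk}+g_{jk}=F_{jk},\qquad \sum_i f_{ijk}q_i+g_{jk}r_k\le F_{jk}d_{jk}.\tag{1}$$

With $R_k=\sum_j g_{jk}$, the minimum of $\sum_k c_kR_k$ is denoted by $C^*$.

A *sequence* is an order of the zones. Each zone in turn receives the least resource flow with which it and its predecessors can be served, the resource flows of the predecessors being fixed. These flows are the *targets* of the sequence.

The *load curves* are

$$S(p)=\sum_iF_i(p-q_i)_+,\qquad D_k(p)=\sum_jF_{jk}(p-d_{jk})_+.\tag{2}$$

By convention, $S(\infty)$ and $D_k(\infty)$ denote the total flows. A value $p$ is *contested* if it is a source quality or $\infty$, and $0<S(p)<\sum_kD_k(p)$. Two assumptions are made throughout.

- **(A1)** $r_k\le d_{jk}$ for all $j$ and $k$.
- **(A2)** Numbers $r_-<r_+<q_-<q_+\le\infty$ are given such that all resource qualities lie in $[r_-,r_+]$ and all contested qualities lie in $[q_-,q_+]$.

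Both can be met in any feasible problem whose resources are all purer than all its internal sources. Define

$$h(p)=\frac{p-r_+}{p-r_-},\quad h(\infty)=1,\qquad \kappa=\frac{h(q_+)}{h(q_-)}=\frac{(q_+-r_+)(q_--r_-)}{(q_+-r_-)(q_--r_+)}>1.\tag{3}$$

The objective is to find the least factor $\gamma$ such that every problem satisfying (A1) and (A2) has a sequence of cost at most $\gamma C^*$.

## Mathematical analysis and targeting algorithm

### Feasible targets

The basic criterion of pinch analysis (cf. Pillai and Bandyopadhyay 2007) is used in the following form: *a finite set of supplies can meet a finite set of demands if and only if the load curve of the supplies is nowhere below that of the demands.*

Necessity holds because $(p-q)_+$ is convex and non-increasing in $q$. If no allocation exists, Farkas' lemma gives non-increasing affine functions $L_j$, one for each demand, such that $\psi=\max(0,\max_jL_j)$ has a larger flow-weighted sum over the demands than over the supplies. But $\psi$ is a non-negative combination of the constant 1 and functions $(p-q)_+$. The load inequality therefore fails at some $p$.

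For given $R_k\ge0$, put $V_k(p)=\big(D_k(p)-R_k(p-r_k)_+\big)_+$. The source flows received by zone $k$ must have a load curve of at least $V_k$. Hence it is necessary that

$$\sum_kV_k(p)\le S(p)\quad\text{for all }p.\tag{4}$$

By (A1), $V_k$ is convex, piecewise linear and zero for $p\le r_k$. It is thus the load curve of a finite set of streams. If Eq. (4) holds, the sources can produce all these streams at their qualities or better. The streams of zone $k$, together with $R_k$, can then meet its demands.

Finally, $\sum V_k-S$ is non-decreasing below the purest source, and convex between consecutive source qualities and above the last one. This proves the following lemma.

**Lemma 1** *An allocation using at most $R_k$ of each resource exists if and only if Eq. (4) holds at every source quality and at $p=\infty$, where $(p-r_k)_+$ is read as 1.*

The targets of a sequence can indeed be realised by handing on a surplus. Let $W$ be the greatest convex minorant of $S-V_1$. It bends only where it touches $S-V_1$, and there by no more than $S$ does. So $W$ is the load curve of a part of the sources. The other part has curve $S-W\ge V_1$ and serves the first zone. A convex function lies below $W$ exactly when it lies below $S-V_1$, so the later zones lose nothing by receiving only the surplus $W$.

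### Two zones

The lower bound is derived first. Let $\bar h=\sqrt{h(q_-)h(q_+)}$. Take two zones with $(r_1,c_1)=(r_-,1)$ and $(r_2,c_2)=(r_+,\bar h)$. Choose $q_0\in(r_+,q_-)$ and put

$$b(p)=\bar h\,(p-r_-)+(p-r_+),\qquad M=\frac{b(q_-)}{q_--q_0}.$$

Each zone has one demand, of flow $M$ and limit $q_0$. There are sources of flow $M$ at $q_0$ and at $q_+$, and a source of flow

$$\frac{M(q_+-q_0)-b(q_+)}{q_+-q_-}$$

at $q_-$. This flow is positive because $b(p)/(p-q_0)$ decreases for $p>q_0$. If $q_+=\infty$, the source at $q_+$ is omitted and the flow at $q_-$ is $M-b(\infty)$, with $b(\infty)=\bar h+1$.

The contested qualities are $q_-$ and $q_+$. At both, $D_1+D_2-S=b$ and $D_k\ge b$. Lemma 1 therefore reduces to

$$R_1+h(q_\pm)R_2\ge \bar h+h(q_\pm).\tag{5}$$

The point $(\bar h,1)$ is feasible and costs $2\bar h$. If zone 1 goes first, the targets are $(0,\,1+\sqrt\kappa)$. If zone 2 goes first, they are $(\bar h(1+\sqrt\kappa),\,0)$. Both cost $\bar h(1+\sqrt\kappa)$, which gives the next lemma.

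**Lemma 2** *For all $r_-<r_+<q_-<q_+\le\infty$, there is a two-zone problem satisfying (A1) and (A2) in which $C^*>0$ and both sequences cost at least $\frac12(1+\sqrt\kappa)\,C^*$.*

### Exchange of adjacent zones

For the upper bound, the problem is first normalised. At the purest source quality $q_1$, Eq. (4) says only that $R_k\ge R_k^0$. Here $R_k^0=D_k(q_1)/(q_1-r_k)$ if $q_1>r_k$, and $R_k^0=0$ otherwise. The other uncontested constraints of Lemma 1 always hold. Put $x_k=R_k-R_k^0$.

Replace $p\in[q_-,q_+]$ by the increasing coordinate $t=h(p)/h(q_-)\in[1,\kappa]$. The images of the contested qualities are called *levels*. In this coordinate,

$$\frac{p-r_k}{p-r_-}=a_k(t):=u_k+v_kt,\qquad u_k=\frac{r_+-r_k}{r_+-r_-},\qquad v_k=(1-u_k)\,h(q_-).$$

Note that $u_k,v_k\ge0$ and $a_k(t)>0$. Put $s(t)=S(p)/(p-r_-)$ and $\rho_k(t)=D_k(p)/(p-r_k)-R_k^0$, taking limits at $p=\infty$. By (A1), $\rho_k$ is non-negative and non-decreasing on the levels. Up to the constant $\sum c_kR_k^0\ge0$, the problem is to minimise $\sum c_kx_k$ over $x\ge0$ subject to

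$$\sum_ka_k(t)\,\big(\rho_k(t)-x_k\big)_+\le s(t)\quad\text{at every level }t.\tag{6}$$

The $k$th term is the *use* of level $t$ by zone $k$. If the predecessors of zone $l$ together use $U(t)$, then its target is

$$x_l=\max\Big\{0,\ \max_t\Big[\rho_l(t)-\frac{s(t)-U(t)}{a_l(t)}\Big]\Big\}.\tag{7}$$

In particular, if $x_l>0$, some level with $\rho_l(t)\ge x_l$ is exhausted once $l$ has been targeted.

Up to a factor common to all zones, the prioritised cost at $p$ is $pc_k(t)=c_k/a_k(t)$. For two zones $A$ and $B$,

$$u_Av_B-u_Bv_A=h(q_-)\,\frac{r_B-r_A}{r_+-r_-}.\tag{8}$$

Hence $pc_A/pc_B$ is strictly increasing in $t$ when $r_A<r_B$. Zones with the same $r_k$ and $c_k$ are called *twins*. The prioritised cost curves of any other pair meet at most once.

For $1\le t<\kappa$, let $\sigma(t)$ be the sequence in decreasing order of $pc_k(t)$, with ties resolved by putting the purer resource first. Its total cost is $C(t)$.

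The next two lemmas hold for Eq. (6) with any non-negative, non-decreasing functions $\rho_k$.

**Lemma 3** *Let $Z$ be an initial segment of a sequence with targets $x$. Either $x$ vanishes on $Z$, or there is a level $\tau$, called a pinch of $Z$, with*

$$\sum_{k\in Z}a_k(\tau)\big(\rho_k(\tau)-x_k\big)=s(\tau).\tag{9}$$

*At any pinch, $x_k\le\rho_k(\tau)$ for $k\in Z$ and $x_l\ge\rho_l(\tau)$ for $l\notin Z$.*

*Proof* The last statement follows by comparing Eqs. (6) and (9). The first is proved by adding one zone $l$ at a time to $Z$.

If $x$ vanishes on $Z$ and $x_l>0$, a maximising level in Eq. (7) is a pinch of $Z\cup\{l\}$. Suppose instead that $Z$ has a pinch $\tau$. If $x_l=\rho_l(\tau)$, then $\tau$ remains a pinch. If $x_l>\rho_l(\tau)$, a maximising level $t$ in Eq. (7) has $\rho_l(t)\ge x_l$, so $t>\tau$. Then $\rho_k(t)\ge x_k$ throughout $Z\cup\{l\}$, and the exhausted level $t$ is a pinch. □

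**Lemma 4** *Let zone $A$ be moved ahead of its immediate predecessor $B$, where $r_A\le r_B$. Let the targets change from $x$ to $x'=x+\Delta$. Then $\Delta_l\le0$ for every zone $l$ after the pair. For every initial segment $Z$ containing the pair,*

$$E_Z(t):=\sum_{k\in Z}\Delta_ka_k(t)=m\,(t-z)\quad\text{for some }m\ge0,\ z\in[1,\kappa].\tag{10}$$

*Proof* If $x$ or $x'$ vanishes on $Z$, then zero is feasible for $Z$, so both vanish and $E_Z=0$. Otherwise $Z$ has pinches $\tau$ and $\tau'$ for $x$ and $x'$. Equations (6) and (9) give

$$E_Z(\tau')\le0\le E_Z(\tau).$$

Thus the affine function $E_Z$ always has the form $m(t-z)$ with $z\in[1,\kappa]$. The signs of $m$ and $\Delta_l$ are found by induction on $Z$.

Let $Z$ end with the pair. Earlier targets are unchanged, and $\Delta_A\le0$ because $A$ has lost a predecessor. Comparing coefficients gives $m=\Delta_Av_A+\Delta_Bv_B$ and $-mz=\Delta_Au_A+\Delta_Bu_B$. By Eq. (8),

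$$m\,a_B(z)=-\Delta_A(u_Av_B-u_Bv_A)\ge0,$$

so $m\ge0$.

Now let $m\ge0$ for $Z$, and let $l$ be the next zone. If both vectors vanish on $Z$, then $\Delta_l=0$. Otherwise the pinches can be chosen with $\tau'\le\tau$. Indeed, $m>0$ forces $\tau'\le z\le\tau$, while $m=0$ makes $\tau$ a pinch for $x'$ as well. Two cases arise.

*Case (1): levels $t\ge\tau$.* Here $\rho_k(t)\ge\max(x_k,x'_k)$ on $Z$. The use of $t$ by $Z$ has therefore fallen by $E_Z(t)\ge0$.

*Case (2): levels $t<\tau$.* Here zone $l$ uses nothing at flow $x_l$, because $x_l\ge\rho_l(\tau)$.

So the flow $x_l$ still suffices in the new sequence, and $\Delta_l\le0$. The constant term of $E_{Z\cup\{l\}}$ is $-mz+\Delta_lu_l\le0$. Since this function has a zero in $[1,\kappa]$, its slope is non-negative. □

For adjacent twins, Lemma 4 applies in both directions. It gives $\Delta_A+\Delta_B=0$ and no other change. The cost of a sequence therefore does not depend on the order of consecutive twins, and $C(t)$ is well defined.

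### The optimum as a sequence of split zones

An optimum $x^*$ need not come from a sequence. It does so, however, once each zone is split in two. Replace zone $k$ by twins $k'$ and $k''$, both with the data $r_k,c_k$, and with

$$\rho_{k'}=(\rho_k-x_k^*)_+,\qquad \rho_{k''}=\min(\rho_k,x_k^*).$$

Targeting $k'$ and then immediately $k''$ has the same cost and the same use as targeting $k$. To see this, let $x_k$ be the target that $k$ would receive. At flow $\xi$, zone $k'$ uses what $k$ uses at flow $x_k^*+\xi$. Hence $k'$ receives $(x_k-x_k^*)_+$.

- If $x_k>x_k^*$, a level with $\rho_k\ge x_k$ is now exhausted. So $k''$ receives $x_k^*$ and uses nothing.
- If $x_k\le x_k^*$, then $k'$ receives 0. With a flow $\xi\le x_k^*$ in $k''$, the two together use what $k$ uses at flow $\xi$. So $k''$ receives $x_k$.

Consequently, splitting leaves $C(t)$ unchanged. Define $y$ by $y_{k'}=0$ and $y_{k''}=x_k^*$. It has the same cost and use as $x^*$.

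**Lemma 5** *The split problem has a sequence $\sigma_0$ with targets $y$. There are labels $\ell_k\in[1,\kappa]$, non-decreasing along $\sigma_0$, such that*

$$pc_k(t)\ge pc_l(t)\quad\text{whenever }k\text{ precedes }l\text{ in }\sigma_0\text{ and }\ell_k\le t\le \ell_l.\tag{11}$$

*Proof* By linear programming duality, there are multipliers $\lambda(t)\ge0$, positive only at levels exhausted by $x^*$, such that each $x_k^*$ minimises

$$c_k\xi+\sum_t\lambda(t)a_k(t)\big(\rho_k(t)-\xi\big)_+$$

over $\xi\ge0$. The one-sided derivatives give

$$c_k\ge\sum_{t:\ \rho_k(t)>x_k^*}\lambda(t)a_k(t),\qquad\text{and}\qquad c_k\le\sum_{t:\ \rho_k(t)\ge x_k^*}\lambda(t)a_k(t)\ \text{ if }x_k^*>0.\tag{12}$$

Put $\Lambda(t)=\sum_{t'\ge t}\lambda(t')$. Define a step function $G$ on $(0,\infty)$ by $G=t$ on $(\Lambda(t)-\lambda(t),\Lambda(t)]$ for each level $t$, and $G=1$ beyond these intervals. It is non-increasing. Its running mean $\bar G(w)=w^{-1}\int_0^wG$ is therefore continuous and non-increasing, with values in $[1,\kappa]$.

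The function

$$w\mapsto w\,a_k(\bar G(w))=\int_0^w a_k(G(\omega))\,d\omega$$

increases strictly from 0 to $\infty$. Let $w_k$ be the point where it equals $c_k$, and put $\ell_k=\bar G(w_k)$. Both parts of zone $k$ inherit these numbers. Let $\sigma_0$ list the split zones in decreasing order of $w_k$. Among equal values, all singly primed zones come before all doubly primed ones.

The labels are then non-decreasing. If $k$ precedes $l$, any $t\in[\ell_k,\ell_l]$ equals $\bar G(w)$ for some $w\in[w_l,w_k]$. For this $w$, $pc_k(t)\ge w\ge pc_l(t)$, which proves Eq. (11).

The targets are checked by induction along $\sigma_0$. Since $y$ is feasible, the next zone needs at most its entry in $y$. It remains to show that $k''$ needs at least $x_k^*$ when $x_k^*>0$.

By the second inequality in Eq. (12), $\tau=G(w_k)$ is a level with $\lambda(\tau)>0$, $\rho_k(\tau)\ge x_k^*$ and $w_k\le\Lambda(\tau)$. Under $y$, this level is exhausted by the zones $l'$ with $\rho_l(\tau)>x_l^*$. By the first inequality in Eq. (12), each of them has $w_l\ge\Lambda(\tau)\ge w_k$, and so precedes $k''$. Therefore $k''$ needs at least $\rho_{k''}(\tau)=x_k^*$. □

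### Any number of zones

The next lemma is the main step. It charges the losses of all the sequences $\sigma(t)$ to a single budget of size $C^*$.

**Lemma 6** *There are a finite set $X\subset[1,\kappa]$ and weights $\mu^+_e,\mu^-_e\ge0$ for $e\in X$, with $\sum_e(\mu_e^++\mu_e^-)\le C^*$, such that for all $t\in[1,\kappa)$*

$$C(t)-C^*\le\sum_{e\le t}(e-1)\,\mu_e^++\sum_{e\ge t}\Big(\frac\kappa e-1\Big)\mu_e^-.\tag{13}$$

*Proof* The split problem is used throughout. Let $X$ consist of 1, $\kappa$, the labels, and the points of $[1,\kappa]$ where two zones that are not twins have equal prioritised cost. By the tie rule, $\sigma(t)$ is unchanged when $t$ is raised slightly. It is therefore enough to treat $t\notin X$.

Put

$$\alpha_k(t)=\frac{u_k}{a_k(t)},\qquad \beta_k(t)=\frac{v_kt}{a_k(t)}=1-\alpha_k(t).$$

Both are non-negative, $\alpha_k$ is non-increasing and $\beta_k$ is non-decreasing. Two separate sweeps are made, each starting from $\sigma_0$.

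*Upward sweep.* An initial segment, called the head, is empty at the start. The points $e\in X\setminus\{\kappa\}$ are visited in increasing order. At $e$, the zones with label $e$ join the head; they stand directly behind it. The head is then sorted by prioritised cost just above $e$, by exchanging adjacent zones that are out of order.

Before this sorting, the head is in non-increasing order of $pc(e)$. For the old members this follows by continuity, and for the new ones from Eq. (11). Each exchanged pair thus has a common prioritised cost $\theta$ at $e$. By Eq. (8), the zone that moves ahead has the purer resource. So Lemma 4 applies to every exchange.

Let $y^+$ equal the current targets on the head and $y$ elsewhere. Define the potential

$$\Phi^+=\sum_kc_k\,y_k^+\,\alpha_k\big(\max(e,\ell_k)\big)\ge0.$$

Three kinds of change occur.

1. Passing to the next $e$ leaves $y^+$ unchanged and does not raise $\Phi^+$.
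2. An entry of $y^+$ may change because its zone joins the head, or because an exchange takes place ahead of it. By Lemma 4, the entry cannot rise; in the first case, this is because all earlier exchanges took place ahead of the zone. Neither the cost $c\cdot y^+$ nor $\Phi^+$ rises.
3. The entries of an exchanged pair change by amounts with $\Delta_Aa_A+\Delta_Ba_B=m(t-z)$, as in Eq. (10). For both zones, $c_k=\theta a_k(e)$ and $c_k\alpha_k(e)=\theta u_k$. So the cost changes by $\theta m(e-z)$ and $\Phi^+$ falls by $\theta mz$. As $z\ge1$, the change in cost is at most $e-1$ times this fall.

Let $\mu_e^+$ be the total fall of $\Phi^+$ during the visit to $e$, and let $\mu_\kappa^+=0$. Let $y^+(t)$ be the vector after all $e<t$ have been visited. Then

$$c\cdot\big(y^+(t)-y\big)\le\sum_{e<t}(e-1)\mu_e^+,\qquad \sum_e\mu_e^+\le\sum_kc_ky_k\,\alpha_k(\ell_k).\tag{14}$$

*Downward sweep.* A final segment, called the tail, is empty at the start. The points $e\in X\setminus\{1\}$ are visited in decreasing order. At $e$, the zones with label $e$ join the tail. The tail is then sorted, by adjacent exchanges, according to prioritised cost just below $e$. Let $y^-$ be the full vector of current targets, and define

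$$\Phi^-=\sum_kc_k\,y_k^-\,\beta_k\big(\min(e,\ell_k)\big)\ge0.$$

Passing to the next $e$ does not raise $\Phi^-$, and joining the tail changes no target.

As before, the tail is in non-increasing order of $pc(e)$ throughout the visit, and each exchanged pair has a common prioritised cost $\theta$ at $e$. Now the zone with the less pure resource moves ahead, so the exchange reverses one of the kind in Lemma 4. Its changes $\Delta$ therefore satisfy $\Delta_l\ge0$ after the pair and, summed over all zones,

$$\sum_k\Delta_ka_k(t)=m(z-t),\qquad m\ge0,\quad z\le\kappa.$$

Zones after the pair have $pc_l(e)\le\theta$, and zones before it are unchanged. Hence

$$c_k\Delta_k\le\theta\,a_k(e)\,\Delta_k\quad\text{for every }k.$$

Summing shows that the cost changes by at most $\theta m(z-e)$. Multiplying by $\beta_k(e)$ before summing shows that $\Phi^-$ changes by at most $\theta e\sum_kv_k\Delta_k=-\theta me$. The change in cost is thus at most $\kappa/e-1$ times the fall of $\Phi^-$.

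Let $\mu_e^-$ be the total fall during the visit to $e$, and let $\mu_1^-=0$. Let $y^-(t)$ be the vector after all $e>t$ have been visited. Then

$$c\cdot\big(y^-(t)-y\big)\le\sum_{e>t}\Big(\frac\kappa e-1\Big)\mu_e^-,\qquad \sum_e\mu_e^-\le\sum_kc_ky_k\,\beta_k(\ell_k).\tag{15}$$

*Combination.* At $t\notin X$, the head $\{k:\ell_k<t\}$ and the tail $\{k:\ell_k>t\}$ partition the zones. By Eq. (11), $\sigma(t)$ is the sorted head followed by the sorted tail. Its targets on the head are those of $y^+(t)$.

This sequence is obtained from that of the downward sweep by performing the exchanges of the upward sweep in the head. By Lemma 4, its targets on the tail are at most those of $y^-(t)$.

Since $y^-(t)=y$ on the head and $y^+(t)=y$ on the tail, the targets of $\sigma(t)$ are at most $y^+(t)+y^-(t)-y$ in every entry. Adding Eqs. (14) and (15) proves Eq. (13). The weights sum to at most $c\cdot y\le C^*$, because $\alpha_k+\beta_k=1$. □

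Equation (13) can now be averaged over $t$. For an integer $n\ge2$, put

$$\varphi=\frac{\pi}{n+1},\qquad \eta_n=\frac{\kappa-1}{2+2\sqrt\kappa\cos\varphi},\qquad b_i=\frac{\sin i\varphi}{\sin(i+1)\varphi},$$

and define the trial points

$$t_i=\frac{(1+\eta_n)\sqrt\kappa}{\sqrt\kappa-\eta_nb_{i-1}},\qquad i=1,\dots,n.\tag{16}$$

**Theorem 1** *Under (A1) and (A2), for any number of zones:*

*(a) $C(\sqrt\kappa)\le\sqrt\kappa\,C^*$.*

*(b) The points $t_1,\dots,t_n$ lie in $(1,\kappa)$, and $\min_iC(t_i)\le(1+\eta_n)\,C^*$.*

*Proof* At $t=\sqrt\kappa$, every coefficient in Eq. (13) is at most $\sqrt\kappa-1$. This proves (a).

For (b), write $\eta=\eta_n$. The definitions give

$$0=b_0<b_1<\dots<b_n=\infty,\qquad b_{i-1}+\frac1{b_i}=2\cos\varphi,\qquad 1+2\eta+2\eta\sqrt\kappa\cos\varphi=\kappa.$$

Put $P_0=0$ and $P_i=(1+\eta)/(1+\sqrt\kappa/b_i)$. These numbers increase to $P_n=1+\eta$. For $1\le i\le n$,

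$$1+\frac{\eta}{P_i}=\frac{\sqrt\kappa\,(\sqrt\kappa-\eta b_{i-1})}{1+\eta},\qquad 1-P_{i-1}=\frac{\sqrt\kappa-\eta b_{i-1}}{\sqrt\kappa+b_{i-1}}.$$

The first identity shows that $\sqrt\kappa-\eta b_{i-1}>0$, and the second then gives $P_{i-1}<1$. With Eq. (16), they yield

$$\Big(\frac{\kappa}{t_i}-1\Big)P_i=\eta,\qquad (t_i-1)(1-P_{i-1})=\eta.\tag{17}$$

In particular, $1<t_1<\dots<t_n<\kappa$.

Let a random point $T$ equal $t_i$ with probability $\min(P_i,1)-P_{i-1}$. Then $\Pr(T\ge t_i)=1-P_{i-1}$ and $\Pr(T\le t_i)\le P_i$. For any $e\in[1,\kappa]$, Eq. (17) at the nearest trial point on each side gives

$$(e-1)\Pr(T\ge e)\le\eta,\qquad \Big(\frac\kappa e-1\Big)\Pr(T\le e)\le\eta.$$

If there is no trial point on one side, the corresponding probability is zero. By Lemma 6, the mean of $C(T)-C^*$ is at most $\eta C^*$. □

As $n\to\infty$, $\eta_n$ tends to $(\sqrt\kappa-1)/2$. Up to the order of twins, there are at most $K(K-1)/2+1$ different sequences $\sigma(t)$, so one of them satisfies the limiting bound. Together with Lemma 2, this proves the main result.

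**Theorem 2** *Under (A1) and (A2), for any number of zones,*

$$\min_{1\le t<\kappa}C(t)\le\frac{1+\sqrt\kappa}{2}\,C^*.\tag{18}$$

*For every choice of $r_\pm$ and $q_\pm$, there is a two-zone problem in which every sequence costs exactly $\frac12(1+\sqrt\kappa)\,C^*>0$. The factor therefore cannot be lowered, even if all $K!$ sequences are allowed.*

Since $\kappa\to\infty$ as $r_+$ approaches $q_-$, no finite factor holds without a separation such as (A2).

On a particular problem, it is natural to ask for the cheapest of all $K!$ sequences. The next theorem shows that finding it is NP-hard.

**Theorem 3** *For rational data satisfying (A1) and (A2), it is NP-complete to decide whether some sequence costs $C^*$. This holds even with two internal sources and the same single demand in every zone.*

*Proof* A proposed sequence is checked by Eq. (7) and one linear programme, so the problem is in NP.

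It is NP-complete to decide, for positive integers $n_1,\dots,n_{2m}$ with sum $2N$, whether some $m$ of them sum to $N$ (Garey and Johnson 1979, problem SP12). Given these integers, put $Q=1+\max_kn_k$. Take $2m$ zones, each with one demand of flow $Q$ and limit $Q$, and with

$$r_k=Q+1-\frac{Q}{n_k}<Q,\qquad c_k=1+\frac1{n_k}.$$

The sources have flow $mQ$ at quality $Q$ and flow $mQ-N>0$ at quality $Q+1$. The conditions of Lemma 1 at $Q+1$ and at $\infty$ read

$$\sum_k\min(R_k/n_k,\,1)\ge m,\qquad \sum_k\min(R_k,\,Q)\ge N.$$

The cost is $\sum R_k/n_k+\sum R_k\ge m+N$, and $R_k=n_k/2$ attains this value. So $C^*=m+N$.

In any sequence, the first $m$ zones receive no resource, and each of the last $m$ then needs $R_k\ge n_k$. If the sequence is optimal, then $\sum R_k/n_k=m$ and $\sum R_k=N$. This forces $R_k=n_k$ on the last $m$ zones, whose integers thus sum to $N$. Conversely, if their integers sum to $N$, these least possible flows are feasible. They are then the targets, and they cost $m+N$. □

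### Targeting algorithm

Theorems 1 and 2 lead to a procedure that needs no iteration on the pinch quality.

> Step 1: Find the contested qualities from Eq. (2). Check (A1) and (A2), and compute $\kappa$ from Eq. (3).
>
> Step 2: Choose the trial points: $t=\sqrt\kappa$ for one pass, the points of Eq. (16) for $n$ passes, or one point in each interval into which the crossings of the prioritised cost curves divide $(1,\kappa)$.
>
> Step 3: For each trial point, rank the zones in decreasing order of $c_k/a_k(t)$, with the purer resource first in a tie.
>
> Step 4: Target the zones in that order by Eq. (7).
>
> Step 5: Keep the cheapest result.

The rankings depend only on the resource qualities, the resource costs and the four bounds in (A2). Table 1 lists the resulting guarantees.

**Table 1** Guaranteed ratio of cost to optimum, for any number of zones

| $\kappa$ | 1 pass | 2 passes | 3 passes | 5 passes | All $\sigma(t)$ (sharp) |
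|---|---|---|---|---|---|
| 1.2 | 1.095 | 1.065 | 1.056 | 1.051 | 1.048 |
| 2 | 1.414 | 1.293 | 1.250 | 1.225 | 1.207 |
| 4 | 2.000 | 1.750 | 1.621 | 1.549 | 1.500 |

## Illustrative examples

### Example 1: a published water network

In the third example of Chandrayan and Bandyopadhyay (2014), the resources are at 10 and 30 ppm and the contested qualities are 100 and 200 ppm. Hence $\kappa=(170\times90)/(190\times70)\approx1.150$. By Theorem 2, the best sequence loses less than 3.7 %. The same limit holds for every network satisfying (A1) and (A2) with these four bounds, whatever its flows, prices and number of zones. The reported costs are 136.76 \$/h for the best sequence and 136.45 \$/h for the optimum.

### Example 2: a network attaining the bound

Two zones each need 60 t/h at no more than 35 ppm. Zone 1 buys water of 0 ppm at 2 \$/t, and zone 2 buys water of 30 ppm at 1 \$/t. The sources are 60 t/h at 35 ppm and 45 t/h at 40 ppm. The contested qualities are 40 ppm and $\infty$, so $\kappa=4$.

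Whichever zone goes first takes the whole 35 ppm source. The other then buys 15 t/h (zone 1) or 30 t/h (zone 2). Both sequences cost 30 \$/h.

In the optimum, zone 1 mixes 5 t/h of its resource with 20 and 35 t/h of the two sources. Zone 2 mixes 10 t/h of its resource with 40 and 10 t/h. The cost is 20 \$/h, so the ratio is $1.5=(1+\sqrt4)/2$.

### Example 3: a trial quality between the source qualities

Three zones each need 80 t/h at no more than 45 ppm. Their resources are at 0, 30 and 40 ppm and cost 2, 1 and 0.9 \$/t. The sources are 160 t/h at 45 ppm, 60 t/h at 50 ppm and 20 t/h at 200 ppm. The contested qualities are 50 and 200 ppm, and again $\kappa=4$. Only the last zone of a sequence buys any resource. The results are given in Table 2.

**Table 2** Prioritised cost sequences for Example 3

| Trial quality (ppm) | Source qualities in the range | Sequence | Resource (t/h) | Cost (\$/h) |
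|---|---|---|---|---|
| 45–60 | 45, 50 | 3, 2, 1 | 17 | 34 |
| 60–72.7 | none | 3, 1, 2 | 20 | 20 |
| 72.7–130 | none | 1, 3, 2 | 20 | 20 |
| 130–200 | 200 | 1, 2, 3 | 40 | 36 |

Equation (4) implies

$$50R_1+20R_2+10R_3\ge400,\qquad 200R_1+170R_2+160R_3\ge3400.$$

Adding these with weights 2/3 and 1/3 gives $100R_1+70R_2+60R_3\ge1400$. Division by 70 shows that the cost is at least 20 \$/h, which is therefore the optimum.

The iteration of Chandrayan and Bandyopadhyay (2014) evaluates prioritised costs only at source qualities, and their Theorem 2 discards the ranges that contain none. Here the iteration alternates between the first and last rows of Table 2. Both exceed the guarantee of 30 \$/h from Eq. (18), so the discarded ranges cannot be dropped from Theorem 2 above. The single pass of Theorem 1(a) ranks the zones at 66.7 ppm and finds the optimum.

## Conclusion

Under (A1) and (A2), the worst-case price of targeting the zones one after another, in the best order, is exactly the factor $(1+\sqrt\kappa)/2$. It depends on four qualities and not on the flows, the prices or the number of zones. Prioritised cost always yields a sequence within this factor, provided that the trial quality is allowed to lie between the source qualities. A few passes at explicit trial qualities come close to the same guarantee, whereas finding the cheapest of all sequences is NP-hard. The proofs use a single quality index and a fully shared pool of sources. Networks with dedicated sources or several contaminants are not covered.
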